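# Belief Propagation for Biological Networks with Arbitrary Data: Hardness of the Cavity Equations and Global Convergence of a Damped Marginal Scheme

Claude

*Autonomous unpublished manuscript*

Link weights of signaling networks can be inferred from perturbation data by belief propagation with a Gaussian approximation. Choo and Kim proved convergence for a three-node network under a restrictive condition on the cost parameters. We remove the restrictions on size and parameters, and find that the answer depends on where the approximation takes its means and variances. In the scheme they study, these come from the cavity messages. For suitable constant cost parameters, solving its equations to a constant accuracy is PPAD-hard, even when the data matrix has orthogonal columns. Taking the moments from the marginals instead gives generalized approximate message passing. For the tanh cost and for its linearization, one fixed damping schedule makes this iteration converge for all data, all cost parameters, and all nondegenerate initial marginals. With suitably small constant damping factors, convergence extends to all bounded priors and all positive, bounded likelihoods with four bounded continuous derivatives, and to sub-Gaussian priors if the likelihoods are also log-concave. For the tanh cost and data of bounded operator norm, the limit satisfies the exact belief propagation equations up to a root-mean-square error proportional to the largest data entry.

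## 1. Introduction

Perturbation biology builds network models of a cell from its steady-state responses to drugs [1, 2]. Each link weight is a discrete random variable, and candidate networks are assembled from the marginal probability mass functions (PMFs) of the weights. These PMFs are approximated by belief propagation (BP) on a dense factor graph, with the sum of the inputs to each node replaced by a Gaussian variable. The same approximation is used for gene networks [3], multiuser detection [4], and compressed sensing, where it is called relaxed BP [5].

Choo and Kim [6] proved that this iteration converges for three nodes and two perturbations when the cost parameters make it a contraction. They proposed general networks as the next problem. Contraction conditions, like those for exact BP [7], force a unique fixed point and so restrict the strength of the data. In applications one wants a guarantee for whatever data and parameters are given.

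The same difficulty is well known for the closely related approximate message passing algorithm [8] and its generalized form, GAMP [9]. Their behavior on large random matrices is understood [10], but they can diverge on other matrices [11]. Rangan, Schniter, Fletcher, and Sarkar [12] proved that damping restores convergence for Gaussian priors and likelihoods. They also proved local stability, with fixed variances, for strictly convex penalties. Adaptive damping [13] and sequential updates [14] work well empirically. A double-loop method converges for strictly convex penalties [15], and natural gradient descent after a message passing start converges for Gaussian random matrices [16]. We know of no global convergence theorem for a single-loop damped GAMP with an arbitrary matrix and a discrete prior.

In this paper we give a negative and a positive answer. First, the equations studied in [6] are PPAD-hard to solve approximately (Theorem 3). No damping or update order can therefore solve them in polynomial time for all data, unless all PPAD problems can be so solved. By contrast, approximate fixed points of exact BP on sparse binary pairwise models can be found in polynomial time [17]. Second, a damped GAMP converges for every data matrix, with no smallness condition on the model (Theorem 10). For bounded weights no convexity is needed, so the original tanh cost can be used without linearization. Finally, we bound the error of the Gaussian step at the limit (Theorem 11), a step whose missing justification is pointed out in [6].

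The free energy in our proof is the one identified in [18, 19]. Our use of two time scales follows the analysis of gradient descent ascent [20], and the passage from descent to convergence follows the Łojasiewicz method [21, 22].

## 2. Preliminaries

The joint PMF of all link weights factorizes over the target nodes [6]. We therefore fix one target node $x_0$, with $N$ candidate links and $M$ perturbations. Let $x_j^\nu$ be the measured value of node $j$ under perturbation $\nu$. Let $X$ be the $M\times N$ matrix with entries $X_{\nu j}=x_j^\nu$. We write $\|X\|$ for its operator norm and $|\cdot|$ for the Euclidean norm. The joint PMF is

$$P(w)\propto\prod_{j=1}^N\pi_j(w_j)\prod_{\nu=1}^M f_\nu\Big(\sum_j x_j^\nu w_j\Big).\tag{1}$$

In [6] the priors are

$$\pi_j(w)\propto e^{-\lambda|w|},\qquad w\in\{-1,0,1\},\tag{2}$$

and the factors are

$$f_\nu(s)=\exp\{-\beta(\tanh s-x_0^\nu)^2\},\qquad |x_0^\nu|<1,\tag{3}$$

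with cost parameters $\beta,\lambda>0$. The factors are then linearized to

$$f_\nu(s)=\exp\{-\beta(s-y_\nu)^2\},\qquad y_\nu=\tanh^{-1}x_0^\nu.\tag{4}$$

BP acts on a family $\mathbf P=(P_j^\nu)$ of cavity PMFs. It computes messages $\rho_j^\nu$ and replaces $P_j^\nu$ by the normalization of $\pi_j\prod_{\nu'\ne\nu}\rho_j^{\nu'}$. Exact BP uses

$$\rho_j^\nu(w)=\mathbb E f_\nu\Big(x_j^\nu w+\sum_{k\ne j}x_k^\nu W_k\Big),\tag{5}$$

where the $W_k\sim P_k^\nu$ are independent. We denote this update by $\Phi_{\rm ex}$.

Let $a_k^\nu$ and $v_k^\nu$ be the mean and variance of $P_k^\nu$. The scheme of [1, 6] uses

$$\rho_j^\nu(w)=\exp\Big[-\beta\frac{(y_\nu-s_j^\nu-x_j^\nu w)^2}{1+2\beta V_j^\nu}\Big],\qquad s_j^\nu=\sum_{k\ne j}x_k^\nu a_k^\nu,\quad V_j^\nu=\sum_{k\ne j}(x_k^\nu)^2v_k^\nu.\tag{6}$$

We denote this update by $\Phi$ and call $\Phi(\mathbf P)=\mathbf P$ the *cavity equations*. For $N=M=2$ they are (34) and (35) of [6]. They always have a solution, by Brouwer's theorem. An *$\varepsilon$-solution* is a family with $|\Phi(\mathbf P)_j^\nu(w)-P_j^\nu(w)|\le\varepsilon$ for all $\nu,j,w$.

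## 3. Results

In this section we prove the hardness of the cavity equations, define the marginal scheme, prove its convergence, and compare its limit with exact BP.

### 3.1. Hardness of the System of Cavity Equations

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to every node, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 1** (see [23]). *Pure-Circuit is PPAD-complete.*

We may assume that each node is an input of at most one gate. Indeed, a node that is used several times can be copied through a binary tree of PURIFY gates. A solution of the new instance restricts to a solution of the old one.

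Let $\sigma(t)=1/(1+e^{-t})$. Let $\|A\|_*$ be the largest absolute row or column sum of a matrix $A$. This norm is submultiplicative.

**Lemma 2.** *Fix the prior (2) with rational $\lambda>0$. There are constants $\beta,\varepsilon>0$ with the following property. Let $K$ be an integer matrix indexed by a set $J$, $|J|\ge2$, with zero diagonal and $\|K\|_*\le40$. Let $c_j$ be integers with $|c_j|\le40$. One can construct in polynomial time rational data $X,y$, with entries in $[-\frac12,\frac12]$ and $X^TX$ diagonal, such that every $\varepsilon$-solution yields $p\in[0,1]^J$ with*

$$\Big|p_j-\sigma\Big(c_j+\sum_kK_{jk}p_k\Big)\Big|\le\frac1{20}\qquad(j\in J).\tag{7}$$

*Proof.* Let $\ell$ be a large integer, $L=2^{\ell^2}$, and $\varepsilon=1/L$. All $O$ and $o$ estimates refer to $\ell\to\infty$. They are uniform in $J,K,c$ and the $\varepsilon$-solution.

The map $\Phi$ depends on $\beta,X,y$ only through $\sqrt{2\beta}X$ and $\sqrt{2\beta}y$. We construct data bounded by $L$ for $2\beta=1$. Dividing them by $2L$ gives the required data for $\beta=2L^2$.

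*Step 1 (construction of the data).* Let $D$ be the set of pairs $(j,k)$ with $K_{jk}\ne0$. Let $B$ be the $D\times J$ matrix whose row $(j,k)$ has $1$ in column $j$, $K_{jk}/4$ in column $k$, and zeros elsewhere. Then $\|B\|_*=O(1)$, and $B^TB$ agrees with $(K+K^T)/4$ off the diagonal. Index both the links and the perturbations by $J\cup D$, and put

$$S=\begin{pmatrix}(K-K^T)/(4L^2)&-B^T/L\\ B/L&0\end{pmatrix},\qquad X=(I-S)(I+S)^{-1}\begin{pmatrix}LI&0\\0&\ell I\end{pmatrix}.$$

Since $S$ is antisymmetric, $(I-S)(I+S)^{-1}$ is orthogonal, so $X^TX$ is diagonal. This orthogonal matrix equals $I-2S+2S^2+O(L^{-3})$ in the norm $\|\cdot\|_*$. Hence, in that norm,

$$\begin{aligned}X_{JJ}&=LI-(K+E)/L+O(L^{-2}),&X_{JD}&=O(\ell/L),\\ X_{DJ}&=O(1),&X_{DD}&=\ell I+O(\ell/L^2),\end{aligned}\tag{8}$$

where $E$ is diagonal and bounded. Set $y_j=X_{jj}/2+(c_j+\lambda)/X_{jj}$ for $j\in J$, and $y_d=0$ for $d\in D$.

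*Step 2 (off-diagonal messages are negligible).* By (6),

$$h_k^\nu(w):=\log\frac{\rho_k^\nu(w)}{\rho_k^\nu(0)}=\frac{X_{\nu k}w\,(y_\nu-s_k^\nu-X_{\nu k}w/2)}{1+V_k^\nu}.\tag{9}$$

The expression in parentheses is $O(L)$ for $\nu\in J$ and $O(\ell)$ for $\nu\in D$. For $k\ne\nu$ we have $V_k^\nu\ge X_{\nu\nu}^2v_\nu^\nu$.

Let $v_J$ and $v_D$ be the minima of $v_\nu^\nu$ over $J$ and $D$. Let $H_J$ and $H_D$ be the maxima of $\sum_{\nu\ne k}\max_w|h_k^\nu(w)|$ over $k\in J$ and $k\in D$. Then (8) gives

$$H_J=O\Big(\frac1{1+L^2v_J}+\frac{\ell}{1+\ell^2v_D}\Big),\qquad H_D=O\Big(\frac{\ell}{1+L^2v_J}+\frac{\ell^2}{L^2}\Big).\tag{10}$$

In particular $H_J=O(\ell)$. Every value of $P_j^j$, $j\in J$, is therefore at least $e^{-O(\ell)}-\varepsilon$. The variance of a PMF on $\{-1,0,1\}$ is at least its smallest value, so $v_J\ge e^{-O(\ell)}$.

Now (10) gives $H_D=o(1)$. Hence $P_d^d=\pi_d+o(1)$, and $v_D$ is bounded below by a positive constant. Using (10) once more gives $H_J=o(1)$.

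*Step 3 (links in $D$ are pinned to zero).* For $d\in D$, both $s_d^d$ and $V_d^d$ are $O(1)$. Thus $h_d^d(\pm1)\le-c'\ell^2$ for a constant $c'>0$. For $\nu\ne d$ it follows that
$$|a_d^\nu|=O(e^{-c'\ell^2}+\varepsilon)=o(1/\ell).$$

*Step 4 (links in $J$ satisfy (7)).* Let $j\in J$. By (8) and Step 3, we have $V_j^j=o(1)$ and $-X_{jj}s_j^j=\sum_kK_{jk}a_k^j+o(1)$. Hence

$$h_j^j(1)=c_j+\lambda+\sum_kK_{jk}a_k^j+o(1),\qquad h_j^j(-1)=-h_j^j(1)-\frac{X_{jj}^2}{1+V_j^j}\to-\infty.$$

The prior cancels the term $\lambda$. By Step 2, for every $\nu\ne j$,

$$P_j^\nu(-1)=o(1),\qquad P_j^\nu(1)=\sigma\Big(c_j+\sum_kK_{jk}a_k^j\Big)+o(1).$$

Define $p_j=P_j^\nu(1)$ for any one $\nu\ne j$. Then $a_k^j=p_k+o(1)$ for distinct $j,k\in J$. So (7) holds once $\ell$ is a large enough constant. □

**Theorem 3.** *For the prior (2) with any rational $\lambda>0$, there are constants $\beta,\varepsilon>0$ such that finding an $\varepsilon$-solution of the cavity equations is PPAD-hard. This holds even for rational $X,y$ with entries in $[-\frac12,\frac12]$ and $X^TX$ diagonal.*

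*Proof.* Let $J$ be the node set of a Pure-Circuit instance. For the output $j$ of a NOR gate with inputs $k,k'$, let the argument of $\sigma$ in (7) be $10-20p_k-20p_{k'}$. For the outputs of a PURIFY gate with input $k$, let the arguments be $20p_k-6$ and $20p_k-14$. Lemma 2 applies to these choices.

Assign $0$ to node $j$ if $p_j\le0.1$, assign $1$ if $p_j\ge0.9$, and assign $\bot$ otherwise. Since $\sigma(-4)+1/20<0.1$, an argument at most $-4$ gives $0$, and an argument at least $4$ gives $1$.

The NOR argument is at least $6$ if both inputs are $0$, and at most $-8$ if one input is $1$. Both PURIFY arguments are at most $-4$ for input $0$, and at least $4$ for input $1$. For any input, the first is at least $4$ if $p_k\ge\frac12$, and the second is at most $-4$ otherwise. Thus all gates are satisfied. □

*Remark 4.* When $X^TX$ is diagonal, the weights are independent under (1) with the factors (4), so their marginals can be written down directly. The hardness comes from the approximate equations alone.

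### 3.2. An Iterative Scheme for the Marginals

From now on the priors may be general probability measures. We make two assumptions.

**(A1)** No row of $X$ is zero and no prior is a point mass. Each $f_\nu$ is positive, $C^4$, and bounded together with its first four derivatives.

**(A2)** Either all priors have bounded support, or all $f_\nu$ are log-concave and $\int e^{cw^2}d\pi_j<\infty$ for some $c>0$ and all $j$.

Zero rows and point masses can be removed from (1). We scale the factors so that $f_\nu\le1$. With $\xi$ standard normal, define

$$u_\nu(\omega,V)=\log\mathbb E f_\nu(\omega+\sqrt V\xi).$$

Primes on $u_\nu$ denote derivatives in $\omega$.

A state consists of a vector $g\in\mathbb R^M$ and a list $\mu=(a_j,b_j)_{j\le N}$ of first and second moments. From a state, compute

$$\begin{gathered}z_\nu=\sum_jx_j^\nu a_j,\qquad V_\nu=\sum_j(x_j^\nu)^2(b_j-a_j^2),\qquad\omega_\nu=z_\nu-V_\nu g_\nu,\\ \hat g_\nu=u_\nu'(\omega_\nu,V_\nu),\qquad\tau_\nu=-u_\nu''(\omega_\nu,V_\nu),\end{gathered}\tag{11}$$

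and then the messages and approximate marginals

$$\varrho_j^\nu(w)=\exp\Big\{\hat g_\nu x_j^\nu w-\tfrac12\tau_\nu(x_j^\nu)^2(w-a_j)^2\Big\},\qquad\hat P_j\propto\pi_j\prod_\nu\varrho_j^\nu.\tag{12}$$

Let $\hat\mu$ list the first two moments of the $\hat P_j$. The *marginal scheme*, with damping factors $\gamma,\theta\in(0,1]$, is

$$\mu^+=\mu+\gamma(\hat\mu-\mu),\qquad g^+=g+\theta(\hat g-g).\tag{13}$$

For $\gamma=\theta=1$ this is sum-product GAMP [9]. Unlike [12], we damp both moments, which amounts to averaging the old and new marginals. One step costs $O(MN)$ arithmetic operations and $O(M+N)$ one-dimensional integrals.

We next construct an energy for (13). In the following lemma we omit the index $\nu$.

**Lemma 5.** *For $V>0$, we have $1+Vu''>0$, and the equation $g=u'(z-Vg,V)$ has a unique solution $G(z,V)$. The functions $G$ and*

$$\Psi(z,V)=\max_g\{-u(z-Vg,V)-\tfrac12Vg^2\}$$

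*are real analytic, and*

$$\Psi\ge0,\qquad\partial_z\Psi=-G,\qquad\partial_V\Psi=-\tfrac12u''(z-VG,V).\tag{14}$$

*The functions $u',u'',G$ and their first partial derivatives extend continuously to $V=0$.*

*Proof.* The function $e^u$ solves the heat equation with bounded initial data. So $u$ is analytic for $V>0$, and
$$\partial_Vu=\tfrac12\big(u''+(u')^2\big).\tag{15}$$
By (A1), the first four $\omega$-derivatives of $u$ are continuous up to $V=0$. By (15), so are $\partial_Vu'$ and $\partial_Vu''$.

The density proportional to $f(s)e^{-(s-\omega)^2/(2V)}$ has mean $\omega+Vu'$ and variance $V(1+Vu'')$. Hence $1+Vu''>0$. These densities are exponential tilts of a measure with full support, so the mean tends to $\pm\infty$ as $\omega\to\pm\infty$.

Put $e(g)=u'(z-Vg,V)-g$. Then $e'=-(1+Vu'')<0$, and $Ve(g)$ is the above mean at $\omega=z-Vg$, minus $z$. Thus $e$ has exactly one zero $G$. This is also true for $V=0$. Strict monotonicity and joint continuity of $e$ make $G$ continuous on $\mathbb R\times[0,\infty)$. For $V>0$, the implicit function theorem gives analyticity and

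$$\partial_zG=\frac{u''}{1+Vu''},\qquad\partial_VG=\frac{\partial_Vu'-Gu''}{1+Vu''}.\tag{16}$$

Both expressions extend continuously to $V=0$.

The function maximized in $\Psi$ has derivative $Ve(g)$, so its maximum is at $G$. Its value at $g=0$ is nonnegative. Differentiating at the maximum and using (15) gives (14). □

For $\eta\in\mathbb R^{2N}$ let

$$\Lambda(\eta)=\sum_j\log\int e^{\eta_{j1}w+\eta_{j2}w^2}d\pi_j(w),\qquad R(\mu)=\sup_\eta\{\eta\cdot\mu-\Lambda(\eta)\}.$$

The function $R$ is convex and nonnegative, and it vanishes at the moments of the priors. It is finite only on the closed convex hull of the vectors $(w_j,w_j^2)_j$ with $w_j\in\operatorname{supp}\pi_j$. On this hull $a_j^2\le b_j$. By (A2), $R(\mu)\ge c\sum_jb_j-C$, so $R$ has bounded sublevel sets.

A state is *admissible* if $R(\mu)<\infty$ and $b_j>a_j^2$ for all $j$. For the prior (2), this allows any $g$ and the moments of any PMFs on $\{-1,0,1\}$ that are not point masses.

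By (12), $\hat\mu=\nabla\Lambda(\eta)$, where $\eta=\eta(\mu,g)$ is given by

$$\eta_j=\Big(\sum_\nu x_j^\nu\hat g_\nu+A_ja_j,\ -\tfrac12A_j\Big),\qquad A_j=\sum_\nu(x_j^\nu)^2\tau_\nu.\tag{17}$$

For log-concave factors, Prékopa's theorem gives $\tau_\nu\ge0$, so $\eta_{j2}\le0$. In both cases of (A2), therefore, $\eta$ lies in a fixed closed set near which $\Lambda$ is analytic. Since $R$ is convex and $b_j-a_j^2$ is concave, (13) preserves admissibility.

Write $G(\mu)=(G_\nu(z_\nu,V_\nu))_\nu$ and $U(\mu)=\sum_\nu\Psi_\nu(z_\nu,V_\nu)$. Equations (14) and (17) give

$$\nabla U(\mu)=-\eta(\mu,G(\mu)).\tag{18}$$

The function $R+U$ is the Bethe free energy of GAMP [18, 19]. Our energy is

$$\mathcal E(\mu,g)=R(\mu)+U(\mu)+\tfrac12|g-G(\mu)|^2\ge0.\tag{19}$$

### 3.3. Convergence of the Iterative Scheme

At an admissible state, put

$$\Delta=\hat\mu-\mu,\qquad d=g-G(\mu),\qquad\mathcal B=R(\mu)+\Lambda(\eta)-\eta\cdot\mu.$$

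We consider three conditions, with constants $\alpha,\theta_0,\kappa\in(0,1]$ and $C_1\ge1$.

(i) $\alpha\le1+V_\nu u_\nu''(z_\nu-V_\nu s,V_\nu)\le1/\theta_0$ for all $\nu$ and all $s$ between $g_\nu$ and $G_\nu(\mu)$.

(ii) $|\eta+\nabla U(\mu)|\le C_1|d|$, and $G$ and $\nabla U$ are $C_1$-Lipschitz on the segment $[\mu,\hat\mu]$.

(iii) $\mathcal B\ge\kappa|\Delta|^2$.

**Lemma 6.** *Suppose that (i)–(iii) hold, $\theta\le\theta_0$, and $\gamma\le\kappa\alpha\theta/(4C_1^2)$. Then*

$$|d^+|\le(1-\alpha\theta)|d|+C_1\gamma|\Delta|,\tag{20}$$

$$\mathcal E^+\le\mathcal E-\tfrac12\kappa\gamma|\Delta|^2-\tfrac14\alpha\theta|d|^2.\tag{21}$$

*Proof.* By the mean value theorem and (i), $\hat g_\nu-g_\nu=-k_\nu d_\nu$ with $k_\nu\in[\alpha,1/\theta_0]$. Hence $|g^+-G(\mu)|\le(1-\alpha\theta)|d|$, and (ii) gives (20). Convexity of the square then gives

$$\tfrac12|d^+|^2-\tfrac12|d|^2\le-\tfrac12\alpha\theta|d|^2+\frac{C_1^2\gamma^2}{2\alpha\theta}|\Delta|^2.\tag{22}$$

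Since $\hat\mu=\nabla\Lambda(\eta)$, we have $R(\hat\mu)=\eta\cdot\hat\mu-\Lambda(\eta)$. By convexity of $R$,

$$R(\mu^+)-R(\mu)\le\gamma(\eta\cdot\Delta-\mathcal B).\tag{23}$$

Also $U(\mu^+)-U(\mu)\le\gamma\nabla U(\mu)\cdot\Delta+\frac12C_1\gamma^2|\Delta|^2$. By (ii) and (iii), the change in $R+U$ is therefore at most

$$-\kappa\gamma|\Delta|^2+C_1\gamma|d||\Delta|+\tfrac12C_1\gamma^2|\Delta|^2.$$

The middle term is at most $\frac14\alpha\theta|d|^2+C_1^2\gamma^2|\Delta|^2/(\alpha\theta)$. Adding (22), we obtain

$$\mathcal E^+-\mathcal E\le-\gamma\Big(\kappa-\frac{2C_1^2\gamma}{\alpha\theta}\Big)|\Delta|^2-\tfrac14\alpha\theta|d|^2,$$

which implies (21). □

**Lemma 7.** *(a) On the admissible states with $\mathcal E\le\mathcal E_0$, the vectors $\mu,g,\eta$ are bounded, and (i)–(iii) hold with uniform constants. For log-concave factors one can take $\theta_0=1$.*

*(b) Suppose that the priors are supported in $[-1,1]$ and the factors are (3) or (4). Then (i)–(iii) hold at all admissible states, with $\kappa=\frac14$ and with $1/\alpha$, $1/\theta_0$, $C_1$ bounded by a universal polynomial in $\beta$ and $\|X\|$.*

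*Proof.* (a) The bound on $R$ bounds $\mu$. Lemma 5 then bounds $G(\mu)$, and hence $g$, $\eta$, and $\hat\mu$. The function $1+Vu''$ is positive and continuous up to $V=0$, which gives (i). It is at most $1$ for log-concave factors. Condition (ii) follows from (17), (18), and the last statement of Lemma 5.

By compactness there are $r,C>0$ such that
$$\Lambda(\eta+\zeta)\le\Lambda(\eta)+\zeta\cdot\hat\mu+C|\zeta|^2\qquad(|\zeta|\le r).$$
Using $\eta+\zeta$ in the definition of $R$ gives

$$\mathcal B\ge-\zeta\cdot\Delta-C|\zeta|^2.\tag{24}$$

As $\Delta$ is bounded, we may take $\zeta=-s\Delta$ with a small fixed $s>0$. This proves (iii).

(b) The covariance matrix of $(w,w^2)$ has trace at most $2$. So (24) holds for all $\zeta$ with $C=1$, which gives $\kappa=\frac14$.

Call a quantity *controlled* if it is bounded by a universal polynomial in $\beta$ and $\|X\|$. The matrix with entries $(x_j^\nu)^2$ has row and column sums at most $\|X\|^2$, and hence operator norm at most $\|X\|^2$. Thus $V_\nu\le\|X\|^2$, and $\mu\mapsto(z,V)$ has a controlled Lipschitz constant.

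For (4) we have explicitly
$$G=2\beta(y-z),\qquad u''=-\frac{2\beta}{1+2\beta V},\qquad1+Vu''=\frac1{1+2\beta V}.$$

For (3), $|f^{(k)}|\le C(1+\beta)^kf$ for $k\le4$, so the first four $\omega$-derivatives of $u$ are controlled. Write the density in the proof of Lemma 5 as $e^{-\varphi(s)}$. Integration by parts and the Cauchy–Schwarz inequality give
$$1=\operatorname{Cov}(s,\varphi')^2\le\operatorname{Var}(s)\,\mathbb E\varphi''.$$
Since $\varphi''\le1/V+C\beta$, this yields $1+Vu''\ge1/(1+C\beta V)$. Moreover, $|G|\le\sup|f'/f|\le4\beta$.

So (i) holds in both cases. By these formulas, (15), and (16), the following are controlled:

- the values $|\tau_\nu|$ and $|A_j|$;
- the derivatives of $\hat g_\nu$ and $\tau_\nu$ in $g_\nu$;
- the derivatives of $G$ and $u''(z-VG,V)$ in $(z,V)$.

Condition (ii) now follows from (17), (18), and $|a_j|\le1$. □

To pass from descent to convergence, we use the Łojasiewicz gradient inequality.

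**Theorem 8** (see [21, 22]). *If $F$ is real analytic near a critical point $x^*$ in a Euclidean space, there are $p\in(0,1)$ and $C$ such that $|F(x)-F(x^*)|^{1-p}\le C|\nabla F(x)|$ near $x^*$.*

**Lemma 9.** *Run (13) from an admissible state with factors $\gamma_t,\theta_t$, and put $e_t=|\Delta^t|+|d^t|$. Suppose that $\sum_t\gamma_t=\infty$, that $d^t\to0$, and that for some $c>0$ and all large $t$,*

$$\mathcal E_t-\mathcal E_{t+1}\ge c\gamma_te_t^2.\tag{25}$$

*Then $(\mu^t,g^t)$ converges to a fixed point, that is, to an admissible state with $\hat\mu=\mu$ and $\hat g=g$.*

*Proof.* By (25), $\sum_t\gamma_te_t^2<\infty$. By Lemma 7(a), there is a subsequence along which $e_t\to0$ and $(\mu^t,g^t,\eta^t)\to(\mu^*,g^*,\eta^*)$. Then $\mu^*=\nabla\Lambda(\eta^*)$, so this state is admissible. By continuity it is a fixed point.

Let $\mathcal A$ be the affine hull of the vectors $(w_j,w_j^2)_j$ with $w_j\in\operatorname{supp}\pi_j$. Let $\Pi$ be the orthogonal projection onto its direction space. The Hessian of $\Lambda$ is a covariance matrix and is positive definite on that space. By the inverse function theorem, $R$ is analytic near $\mu^*$ in $\mathcal A$. Hence $\mathcal E$ is analytic near $(\mu^*,g^*)$ in $\mathcal A\times\mathbb R^M$.

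For nearby states, the gradient of $R$ along $\mathcal A$ satisfies $\nabla R(\hat\mu)=\Pi\eta$. The gradient of $R+U$ along $\mathcal A$ is therefore
$$\big(\nabla R(\mu)-\nabla R(\hat\mu)\big)+\Pi\big(\eta+\nabla U(\mu)\big).$$
It follows that $|\nabla\mathcal E|\le C(|\Delta|+|d|)$ near the fixed point.

The values $\mathcal E_t$ eventually decrease to $\mathcal E^*=\mathcal E(\mu^*,g^*)$. Since $d^t\to0$, Theorem 8 gives $r>0$ such that
$$(\mathcal E_t-\mathcal E^*)^{1-p}\le Ce_t$$
whenever $t$ is large and $|\mu^t-\mu^*|\le r$. Put $\phi_t=(\mathcal E_t-\mathcal E^*)^p$. For such $t$, concavity of $s\mapsto s^p$ and (25) give

$$\phi_t-\phi_{t+1}\ge c'\gamma_te_t\ge c'|\mu^{t+1}-\mu^t|,\tag{26}$$

with a constant $c'>0$. If $\mathcal E_t=\mathcal E^*$, then $e_t=0$ by (25), and (26) still holds.

Choose a late time in the subsequence with $|\mu^t-\mu^*|+\phi_t/c'<r$. By induction and (26), all later iterates stay within distance $r$ of $\mu^*$, and their path has finite length. Hence $\mu^t\to\mu^*$, and $g^t=G(\mu^t)+d^t\to g^*$. □

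We can now prove the main result.

**Theorem 10.** *Assume (A1) and (A2).*

*(a) For every admissible initial state there are $\theta_0,c_0\in(0,1]$ such that (13) converges to a fixed point for all constant factors $0<\theta\le\theta_0$ and $0<\gamma\le c_0\theta$. For log-concave factors one can take $\theta_0=1$.*

*Suppose further that the priors are supported in $[-1,1]$ and the factors are (3) or (4), with any $\beta>0$. Then (13) converges to a fixed point from every admissible initial state under each of the following choices.*

*(b) $\theta_t=(t+1)^{-1/3}$ and $\gamma_t=(t+1)^{-2/3}$ at step $t\ge0$, whatever the data.*

*(c) $\theta=T^{-k}$ and $\gamma=T^{-2k}$, where $T=2+\beta+\|X\|$ and $k$ is a universal constant. In this case the number of steps at which $|\hat\mu-\mu|^2+|\hat g-g|^2>\varepsilon^2$ is at most $T^{4k}\mathcal E_0/\varepsilon^2$, where $\mathcal E_0$ is the initial energy. For the factors (3), starting from the prior moments and $g=0$ gives $\mathcal E_0\le(4\beta+8\beta^2)M$.*

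*(d) For the factors (4), $\theta=1$ and any $\gamma\in(0,1]$ with*

$$4\beta\gamma\|X\|^2\Big(1+4\beta\max_\nu\sum_j(x_j^\nu)^2\Big)<1.\tag{27}$$

*Proof.* (a) Take the constants of Lemma 7(a) at the initial energy, and put $c_0=\kappa\alpha/(4C_1^2)$. By induction, (21) holds at every step. Summing it gives $d^t\to0$, and Lemma 9 applies.

(b) By Lemma 7(b), Lemma 6 applies for all large $t$. This gives (25), because $\gamma_t\le\theta_t$. In (20), $\Delta^t$ is bounded, $\gamma_t/\theta_t\to0$, and $\sum_t\theta_t=\infty$. Hence $d^t\to0$. Since $\sum_t\gamma_t=\infty$, Lemma 9 applies.

(c) By Lemma 7(b), there is a universal $k\ge2$ with $T^{-k}\le\min\{\theta_0,\alpha/(16C_1^2)\}$. Convergence follows as in (a). Since $|\hat g-g|\le|d|/\theta_0$, (21) gives
$$\mathcal E-\mathcal E^+\ge T^{-4k}\big(|\hat\mu-\mu|^2+|\hat g-g|^2\big).$$
Summing over the steps proves the count. For (3) we have $0\le\Psi_\nu\le4\beta$ and $|G_\nu|\le4\beta$, which gives the bound on $\mathcal E_0$.

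(d) Multiplying $X$ and $y$ by $\sqrt{2\beta}$ and dividing $g$ by $\sqrt{2\beta}$, we may assume $2\beta=1$. Put $q_\nu=V_\nu/(1+V_\nu)$. Then

$$G=y-z,\qquad\hat g_\nu=G_\nu+q_\nu d_\nu,\qquad U=\tfrac12|y-z|^2+\tfrac12\sum_\nu\log(1+V_\nu).$$

The last sum is concave in $\mu$, and $\tau$ does not depend on $g$. Let $\zeta=z^+-z$. By (17), (18), and (23), the change in $R+U$ is at most
$$-\gamma\mathcal B+\sum_\nu q_\nu d_\nu\zeta_\nu+\tfrac12|\zeta|^2.$$
Also $d_\nu^+=q_\nu d_\nu+\zeta_\nu$. Hence

$$\begin{aligned}\mathcal E^+-\mathcal E&\le-\gamma\mathcal B+\sum_\nu\Big[\zeta_\nu^2+2q_\nu d_\nu\zeta_\nu-\tfrac12(1-q_\nu^2)d_\nu^2\Big]\\&\le-\gamma\mathcal B+\sum_\nu\Big[(1+2V_\nu)\zeta_\nu^2-\tfrac14(1-q_\nu^2)d_\nu^2\Big].\end{aligned}$$

The second line uses Young's inequality and $4q_\nu^2/(1-q_\nu^2)\le2V_\nu$.

For tilts in the first coordinates only, (24) holds with $C=\frac12$, since variances are at most $1$. Thus $\mathcal B\ge\frac12|\hat a-a|^2$, and $|\zeta|^2\le2\gamma^2\|X\|^2\mathcal B$. We also have $V_\nu\le\sum_j(x_j^\nu)^2$. Under (27), each step therefore lowers $\mathcal E$ by at least a positive constant times $\mathcal B+|d|^2$. Since $\mathcal B\ge\frac14|\Delta|^2$, Lemma 9 applies. □

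### 3.4. Relation of the Limit to Exact Belief Propagation

The next result needs no randomness in the data and no relation between $M$ and $N$.

**Theorem 11.** *Let the priors be PMFs on $[-1,1]$ and the factors be (3), and assume (A1). Suppose that $\|X\|\le H$ and $|x_j^\nu|\le\delta\le1$ for all entries of $X$. At any fixed point of (13), define $\mathbf P$ by $P_j^\nu\propto\pi_j\prod_{\nu'\ne\nu}\varrho_j^{\nu'}$. Then*

$$\frac1N\sum_j\max_{\nu,w}\big|\Phi_{\rm ex}(\mathbf P)_j^\nu(w)-P_j^\nu(w)\big|^2\le C(\beta,H)\,\delta^2.$$

*Proof.* Implied constants depend only on $\beta$ and $H$. The factors are at least $e^{-4\beta}$ and have bounded derivatives of each order. Hence $g_\nu$ and $\tau_\nu$ are $O(1)$.

*Step 1 (moments of the cavity sum).* Fix $\nu$ and omit it. Put $v_k=b_k-a_k^2$ and $\chi=\sum_k|x_k|^3\le\delta H^2$. Let $W_k\sim P_k^\nu$ be independent. The law of $W_k$ is proportional to $\hat P_k/\varrho_k$, and $1/\varrho_k(w)=1-gx_kw+O(x_k^2)$. Thus

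$$\mathbb EW_k=a_k-gx_kv_k+O(x_k^2),\qquad\operatorname{Var}W_k=v_k+O(|x_k|).$$

So $\Sigma=\sum_kx_kW_k$ has mean $\omega+O(\chi)$ and variance $V+O(\chi)$.

*Step 2 (Gaussian replacement).* Following Lindeberg, replace the summands of $\Sigma$ one at a time by Gaussians with the same mean and variance. Third-order Taylor expansion and Step 1 give
$$\mathbb Ef^{(i)}(\Sigma)=\mathbb Ef^{(i)}(\omega+\sqrt V\xi)+O(\chi)\qquad(i=0,1,2).$$
Hence $\psi(s)=\log\mathbb Ef(s+\Sigma)$ satisfies
$$\psi'(0)=g+r_\nu,\qquad r_\nu=O(\chi),\qquad\psi''(0)=-\tau+O(\delta),\qquad\psi'''=O(1).$$

*Step 3 (one message).* Regard (5) as a function of $w\in[-1,1]$, and put $s=x_j(w-\mathbb EW_j)$. The variable $s+\Sigma$ differs from the argument in (5) by the independent centered term $x_j(W_j-\mathbb EW_j)$. Therefore $(\log\rho_j)'(w)=x_j\big(\psi'(s)+O(x_j^2)\big)$. Expanding $\psi'$ at $0$ and using (12), we get

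$$\big(\log\rho_j^\nu-\log\varrho_j^\nu\big)'(w)=x_j^\nu r_\nu+O\big(\delta(x_j^\nu)^2\big).$$

*Step 4 (summation).* Sum this identity over all perturbations but one. The logarithm of $\Phi_{\rm ex}(\mathbf P)_j^\nu/P_j^\nu$ then has oscillation at most $2|(X^Tr)_j|+O(\delta)$. This oscillation also bounds the difference of the two PMFs. Finally,

$$|X^Tr|^2\le H^2|r|^2=O(\delta^2)\sum_\nu\Big(\sum_k(x_k^\nu)^2\Big)^2=O(\delta^2N),$$

because every row and every column of $X$ has norm at most $H$. □

## 4. Examples

Theorem 3 is a complexity statement. The following small examples show unconditionally that all solutions of the cavity equations can be unstable.

In the scaling $2\beta=1$, take $X=LI-K/L$ and $y_j=L/2+(c_j+\lambda)/L$, with $K$ and $c$ fixed and $K$ of zero diagonal. By (9), the off-diagonal log-messages are $O\big(1/(1+L^2v_\nu^\nu)\big)$. In particular they are bounded, so at every solution the variances $v_\nu^\nu$ exceed some $v_0>0$ independent of $L$.

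On the families with all $v_\nu^\nu\ge v_0$, formula (9) shows that $\Phi$ converges with its first derivatives as $L\to\infty$. The limit map sends $P_j^j$ to the prior. For $\nu\ne j$, it sends $P_j^\nu$ to the Bernoulli PMF with mean $\sigma(c_j+\sum_kK_{jk}a_k^j)$.

In both examples below, the equations $p=\sigma(c+Kp)$ form a cycle whose composite map is decreasing. Their only solution is $p_j=\frac12$. Hence all solutions of the cavity equations approach the corresponding fixed point of the limit map. The nonzero eigenvalues of its Jacobian are those of $K/4$.

*Example 12 (the three-node network of [6]).* Let $N=M=2$, $K_{12}=20$, $K_{21}=-20$, and $c=(-10,10)$. The columns of $X$ are orthogonal, and the eigenvalues are $\pm5i$. For large $L$, every solution is linearly unstable under the iteration of [6]. Exact BP converges on this factor graph, since it is a single cycle with positive factors [24].

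*Example 13 (failure of damping).* Let $N=M=3$ and $c_j=10$. Let $K_{j,j-1}=-20$ cyclically, with all other entries zero. One eigenvalue is $5e^{i\pi/3}$, with real part $\frac52$. For large $L$, the Jacobian of $\Phi$ at every solution has an eigenvalue with real part above $2$. Every solution is then linearly unstable under $(1-\gamma)\mathbf P+\gamma\Phi(\mathbf P)$, for all $\gamma\in(0,1]$.

By Theorem 10, the marginal scheme converges in both examples.

## 5. Conclusions and Future Work

We have studied Gaussian-approximated BP for networks of any size and with arbitrary data. With moments taken from the cavity PMFs, the equations can encode asymmetric feedback circuits and are PPAD-hard to solve. With moments taken from the marginals, the damped iteration decreases an energy and converges for all data and all cost parameters. For the tanh cost and data with small entries and bounded operator norm, its limit nearly solves the exact BP equations.

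The two schemes have different fixed points in general. We do not claim that the limit is unique, or that it is close to the true marginals for arbitrary data. Identifying the correlated data on which it is accurate, and finding the largest damping factors that still guarantee convergence, are left for future work.
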